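\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[An Elementary Proof of the Geometric Covariance Expansion]{On the Geometric Covariance Expansion of Amir and Ghosh: an Elementary Proof via an Exact Moment Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62F12; Secondary 53B12, 62F10}
\keywords{information geometry, higher order asymptotics, Fisher normal coordinates, V-statistics}

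\begin{document}

\begin{abstract}
Under moment and replacement assumptions, Amir and Ghosh determined the term of order \(1/n^2\) in the covariance of a root of the score equation, measured in Fisher normal coordinates. Their proof constructs a joint Gaussian limit for the score and the Hessian, establishes convergence of moments, and evaluates a quartic expectation in the limit.

We prove the whole theorem without passing to a limit distribution. In each direction, the quadratic term of the estimator is, up to a negligible error, one inner product of two normalized sums. The second moment of such an inner product is found exactly, at every sample size, by counting coincidences among four indices. This count supplies both the correction tensor and the only moment bound that the proof needs. It also lowers the moment assumption from order \(4+\delta\) to order \(4\).
\end{abstract}

\maketitle

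\tableofcontents

\section*{Notation}

Expectations, and \(L^r\) norms of random variables, refer to the true parameter \(\theta\). Repeated upper and lower indices are summed.

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Symbol} & \textbf{Meaning}\\
\midrule
\(\psi\) & Square root of the density & \(g=I\) & Fisher metric\\
\(s_i\) & Score of one observation & \(q_{ij}\) & Covariant Hessian of the log density\\
\(T_{ijk}\) & \(\E[s_is_js_k]\) & \(\kappa_{ijk}\) & Mean third derivative in normal coordinates\\
\(R^\sharp\) & Ricci tensor & \(\II\), \(S^\sharp\) & Second fundamental form, its Gram contraction\\
\(\G f\) & \(n^{-1/2}\sum_{a=1}^n f(X_a)\) & \(\Delta_n\) & Estimation error in normal coordinates\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}

Consider an independent sample \(X_1,\dots,X_n\) from a member \(p_\theta\) of a smooth family of densities, and let \(\Delta_n\) be the error of an estimator in normal coordinates for the Fisher metric \(I\). The main theorem of Amir and Ghosh \cite[Theorem~1]{AG} gives conditions under which a root of the score equation satisfies
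\[
\Cov(\Delta_n)=\frac1nI^{-1}+\frac1{n^2}I^{-1}PI^{-1}+o(n^{-2}),
\]
where \(P\) is an explicit tensor built from the first two derivatives of the log density. The conditions concern a decomposition
\[
\Delta_n=\frac{A_n}{\sqrt n}+\frac{B_n}{n}+R_n,
\]
and they leave \(\E[B_nB_n^\top]\) as the only contribution at order \(1/n^2\). The substance of the proof is the computation of the limit of this matrix.

Our proof starts from the observation that, for each vector \(v\), there is a centered function \(f\) of one observation such that, in an orthonormal frame,
\[
v\cdot B_n=\G f\cdot\G s+o(1)\qquad\text{in }L^2,
\]
where \(s\) is the score. The square of the inner product is a sum over four sample labels, and a term has mean zero unless the labels coincide in pairs. The three ways of pairing them add up to \(P(v,v)\).

\subsection{Relation to earlier work}

The theorem and the formula for \(P\) are due to Amir and Ghosh, and theirs is the only earlier proof known to us. It obtains a joint Gaussian limit for \(A_n\) and the centered Hessian from the multivariate central limit theorem and Slutsky's theorem. It then transfers moments to the limit by Rosenthal's inequality and uniform integrability, which is where moments of order \(4+\delta\) are used \cite[Lemma~23]{AG}. Finally it evaluates the limit, by Gaussian regression and the Gaussian fourth moment formula in the main text, and by twelve Wick contractions in the appendix. Here the single identity of Lemma~\ref{lem:count} takes the place of all three stages. We keep from \cite{AG} the short reduction to \(\E[B_nB_n^\top]\), and we read off the listed properties of the correction in essentially the same way. Our function \(f\) combines the Hessian and the score, as does their auxiliary Gaussian matrix \(W\), although the coefficient differs and we need no independence between the two factors.

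Both lemmas below are classical in content, and we prove them in full. Lemma~\ref{lem:score} consists of Bartlett's identities \cite{Bartlett} and the relation between the exponential and Levi Civita connections \cite{AN}, and these facts are also used in \cite[Section~4]{AG}. Lemma~\ref{lem:count} is the count familiar from Cantelli's proof of the strong law and from the moments of V-statistics and U-statistics \cite{vonMises,Hoeffding}. Writing the terms of a stochastic expansion as products of sample means and taking their moments is standard in econometrics \cite{RSU,HHKN}, and Pennec does the same for empirical means on manifolds \cite{Pennec}. Geometric expressions for the \(1/n^2\) term of the maximum likelihood estimator, under other hypotheses, were given by Efron \cite{Efron} and Sheena \cite{Sheena}, among others. Our contribution is the reduction of the theorem of Amir and Ghosh to one such count.

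\subsection{Organization of the article}

Section~\ref{sec:geometry} describes the model and derives the score identities. Section~\ref{sec:expansion} contains the hypotheses, the moment identity, and the theorem with its proof. Section~\ref{sec:conclusion} comments on the scope of the result. Appendix~\ref{app:assumptions} checks that the assumptions of \cite{AG} imply ours.

\section{Fisher Geometry and Likelihood Derivatives}
\label{sec:geometry}

\subsection{The model and its curvature tensors}
\label{sec:model}

Let \(\Theta\subset\mathbb R^d\) be open, and let \(p_\theta\), \(\theta\in\Theta\), be probability densities for a \(\sigma\)-finite measure \(\mu\). We assume that \(\theta\mapsto p_\theta(x)\) is positive and \(C^3\) for almost all \(x\), and that the partial derivatives of \(\psi=\sqrt{p_\theta}\) of order at most three are continuous maps from \(\Theta\) to \(L^2(\mu)\). Integration along coordinate lines shows that they are also derivatives in the sense of \(L^2(\mu)\). Hence \(p_\theta=\psi^2\) is \(C^3\) as a map into \(L^1(\mu)\), and \(\int p_\theta\,d\mu\) may be differentiated three times under the integral.

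Put \(s_i=\partial_i\log p_\theta\) and \(s_{ij}=\partial_i\partial_j\log p_\theta\). The Fisher metric
\[
g_{ij}=I_{ij}=4\langle\partial_i\psi,\partial_j\psi\rangle_{L^2(\mu)}=\E[s_is_j]
\]
is \(C^2\), and we fix a parameter \(\theta\) at which it is positive definite. Write \(\Gamma^a_{ij}\) for its Christoffel symbols and \(R_{ikj\ell}\) for its curvature tensor. Let \(\II_{ij}\) be the component of \(\partial_i\partial_j\psi\) orthogonal to \(\partial_1\psi,\dots,\partial_d\psi\), and define
\[
R^\sharp_{ij}=g^{k\ell}R_{ikj\ell},
\qquad
S^\sharp_{ij}=g^{k\ell}\langle\II_{ik},\II_{j\ell}\rangle_{L^2(\mu)}.
\]

\subsection{The score identities}

The covariant Hessian of the log density and the cubic score moment are the symmetric tensors
\[
q_{ij}=s_{ij}-\Gamma^a_{ij}s_a,
\qquad
T_{ijk}=\E[s_is_js_k].
\]
Our one moment assumption on the model is the following.
\begin{enumerate}
\item[(H1)] At \(\theta\), the entries of \(s\) and \(q\) have finite fourth moments.
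\end{enumerate}

Let \(\gamma\) be the geodesic with \(\gamma(0)=\theta\) and \(\dot\gamma(0)=u\). It is \(C^3\), because it solves \(\ddot\gamma^a=-\Gamma^a_{ij}\dot\gamma^i\dot\gamma^j\) and \(\Gamma\) is \(C^1\). Denote by \(l',l'',l'''\) the derivatives of \(\log p_{\gamma(t)}\) at \(t=0\). By the geodesic equation,
\[
l'=s_iu^i,\qquad l''=q_{ij}u^iu^j,
\]
and \(l'''\) is a cubic form in \(u\). In normal coordinates \(\gamma\) is the line \(t\mapsto tu\). Thus the second derivatives of the log density at the center of these coordinates are the \(q_{ij}\), and its third derivatives \(s_{ijk}\) are the symmetric coefficients of \(l'''\). We set \(\kappa_{ijk}=\E[s_{ijk}]\).

\begin{lemma}[Score identities]
\label{lem:score}
Under \textup{(H1)},
\[
\E[s_i]=0,\qquad
\E[q_{ij}]=-g_{ij},\qquad
\E[q_{ij}s_k]=-\tfrac12T_{ijk},\qquad
\kappa_{ijk}=\tfrac12T_{ijk}.
\]
\end{lemma}

\begin{proof}
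We have \(\partial_k\psi=\frac12s_k\psi\) and \(\partial_i\partial_j\psi=\frac12(s_{ij}+\frac12s_is_j)\psi\), so the Christoffel formula gives
\[
\E[\Gamma^a_{ij}s_as_k]
=g_{ka}\Gamma^a_{ij}
=4\langle\partial_i\partial_j\psi,\partial_k\psi\rangle_{L^2(\mu)}
=\E[s_{ij}s_k]+\tfrac12T_{ijk}.
\]
This is the third identity. Differentiating \(\int p_{\gamma(t)}\,d\mu=1\) yields
\[
\E[l']=0,\qquad
\E[l''+(l')^2]=0,\qquad
\E[l'''+3l'l''+(l')^3]=0.
\]
The first two equations give the first two identities. In the last one, \(l'l''\) and \((l')^3\) are integrable by (H1), hence so is \(l'''\), and \(\kappa(u,u,u)=\frac32T(u,u,u)-T(u,u,u)\). Polarization gives \(\kappa=\frac12T\).
\end{proof}

\section{The Covariance Expansion}
\label{sec:expansion}

\subsection{Asymptotic hypotheses}

Choose an orthonormal basis of \(T_\theta\Theta\), so that \(g=\Id\) at \(\theta\), and write \(\cdot\) and \(|\cdot|\) for the Euclidean product and norm. For a centered function \(f\) of one observation let \(\G f=n^{-1/2}\sum_{a=1}^nf(X_a)\), and put
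\[
Z_n=\G s,\qquad H_n=\G(q+g).
\]
The error of an estimator \(\hat\theta_n\) is \(\Delta_n=\exp_\theta^{-1}(\hat\theta_n)\), extended measurably when \(\hat\theta_n\) lies outside a normal neighborhood of \(\theta\). We suppose that \(\Delta_n=A_n/\sqrt n+B_n/n+R_n\), with the following properties.
\begin{enumerate}
\item[(H2)] \(A_n-Z_n\to0\) in \(L^4\), and \(\E[A_nA_n^\top]=\Id+o(n^{-1})\).
\item[(H3)] \(\E[A_nB_n^\top+B_nA_n^\top]=o(n^{-1/2})\), and \(\E|R_n|^2=o(n^{-3})\).
\item[(H4)] \(B_{i,n}-H_{ij,n}A_n^j-\frac12\kappa_{ijk}A_n^jA_n^k\to0\) in \(L^2\) for each \(i\).
\item[(H5)] \(\E[\Delta_n]=o(n^{-1})\).
\end{enumerate}
Each of (H1)--(H5) is assumed in \cite[Theorem~1]{AG}, in this form or a stronger one (see Appendix~\ref{app:assumptions}).

\subsection{An exact moment identity}

\begin{lemma}[Second moment of an inner product]
\label{lem:count}
Let \(f,w\) be centered \(\mathbb R^m\)-valued functions of one observation with finite fourth moments, and let \(C=\E[fw^\top]\). For every \(n\geq1\),
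\[
\E\bigl[(\G f\cdot\G w)^2\bigr]
=\frac{n-1}{n}\Bigl\{\tr\bigl(\E[ff^\top]\,\E[ww^\top]\bigr)+\tr(C^2)+(\tr C)^2\Bigr\}
+\frac1n\E\bigl[(f\cdot w)^2\bigr].
\]
In particular, \(\E[(\G f)^4]\leq3\,\E[f^4]\) when \(f\) is scalar.
\end{lemma}

\begin{proof}
The left side equals
\[
\frac1{n^2}\sum_{a,b,c,e=1}^n
\E\bigl[\bigl(f(X_a)\cdot w(X_b)\bigr)\bigl(f(X_c)\cdot w(X_e)\bigr)\bigr].
\]
By independence and centering, a term vanishes if some label occurs exactly once. The patterns \(a=c\neq b=e\), \(a=e\neq b=c\) and \(a=b\neq c=e\) each occur \(n(n-1)\) times and give, in this order, the three terms in braces. The \(n\) terms with \(a=b=c=e\) give the last term. For the inequality, take \(w=f\) and use \((\E[f^2])^2\leq\E[f^4]\).
\end{proof}

\subsection{Main theorem}

\begin{theorem}[The expansion of Amir and Ghosh]
\label{thm:main}
For a model as in Section~\ref{sec:model}, the hypotheses \textup{(H1)--(H5)} imply
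\begin{equation}
\label{eq:expansion}
\Cov(\Delta_n)=\frac1nI^{-1}+\frac1{n^2}I^{-1}PI^{-1}+o(n^{-2}),
\end{equation}
with the symmetric covariant tensor
\begin{equation}
\label{eq:P}
P_{ij}=g^{k\ell}\Cov(q_{ik},q_{j\ell})
-\frac18g^{kr}g^{\ell s}T_{ik\ell}T_{jrs}
+\frac1{16}\bigl(g^{k\ell}T_{ik\ell}\bigr)\bigl(g^{rs}T_{jrs}\bigr).
\end{equation}
One has \(P=\frac12R^\sharp+S^\sharp+D\), where the Hellinger discrepancy \(D\) is defined as the residual. In addition, the following statements hold.
\begin{enumerate}
\item \(S^\sharp\succeq0\).
\item If \(T=0\) and \(g^{k\ell}\Cov(q_{ik},q_{j\ell})=0\) for all \(i,j\), then \(P=0\). This applies to every full exponential family whose log partition function is quadratic.
\item If \(d=1\), then \(R^\sharp=0\), and \(P_{11}=\Var(s_{11})-\frac14(\E[s_{111}])^2\) in orthonormal normal coordinates.
\end{enumerate}
\end{theorem}

\begin{proof}
Formula \eqref{eq:P} is a contraction of tensors and is symmetric in \(i,j\), so we may work in the orthonormal basis. Fix \(v\in\mathbb R^d\), let \(\tau\) be the symmetric matrix \(\tau_{jk}=v^iT_{ijk}\), and set
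\[
h=(q+g)v,\qquad f=h+\tfrac14\tau s.
\]
By Lemma~\ref{lem:score}, these functions are centered and \(\E[hs^\top]=-\frac12\tau\). Since \(\E[ss^\top]=\Id\),
\begin{equation}
\label{eq:f}
\E[fs^\top]=-\tfrac14\tau,
\qquad
\E|f|^2=\E|h|^2-\tfrac14\tr(\tau^2)+\tfrac1{16}\tr(\tau^2).
\end{equation}

By (H4) and \(\kappa=\frac12T\), the variable \(v\cdot B_n\) differs by \(o(1)\) in \(L^2\) from
\[
\bigl(H_nv+\tfrac14\tau A_n\bigr)\cdot A_n
=\G f\cdot\G s+\bigl(H_nv+\tfrac14\tau(A_n+Z_n)\bigr)\cdot(A_n-Z_n).
\]
The entries of \(H_n\) and \(Z_n\) are bounded in \(L^4\) by Lemma~\ref{lem:count}, and \(A_n-Z_n\to0\) in \(L^4\). The last product therefore tends to zero in \(L^2\), by the Cauchy--Schwarz inequality. Lemma~\ref{lem:count} with \(w=s\), together with \eqref{eq:f}, now gives
\begin{equation}
\label{eq:limit}
\begin{aligned}
\lim_{n\to\infty}\E\bigl[(v\cdot B_n)^2\bigr]
&=\E|f|^2+\tfrac1{16}\tr(\tau^2)+\tfrac1{16}(\tr\tau)^2\\
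&=\E|h|^2-\tfrac18\tr(\tau^2)+\tfrac1{16}(\tr\tau)^2
=P(v,v).
\end{aligned}
\end{equation}

Write \(n\,v\cdot\Delta_n=Y_n+n\,v\cdot R_n\), where \(Y_n=v\cdot(\sqrt n\,A_n+B_n)\). Expanding the square and using (H2), (H3) and \eqref{eq:limit}, we find
\[
\E[Y_n^2]=n|v|^2+P(v,v)+o(1).
\]
The \(L^2\) norms of \(Y_n\) and \(n\,v\cdot R_n\) are \(O(n^{1/2})\) and \(o(n^{-1/2})\), so adding the remainder changes this second moment by \(o(1)\). By (H5), the mean of \(n\,v\cdot\Delta_n\) tends to zero. Hence
\[
n^2\Var(v\cdot\Delta_n)=n|v|^2+P(v,v)+o(1),
\]
and polarization in \(v\) proves \eqref{eq:expansion}.

As in \cite{AG}, the decomposition of \(P\) holds by the definition of \(D\). Statement (1) follows from \(S^\sharp(v,v)=\sum_k\|v^i\II_{ik}\|_{L^2(\mu)}^2\). The conditions in (2) annihilate each term of \eqref{eq:P}. If the log partition function of a full exponential family is quadratic, then in natural coordinates \(s_{ij}=-g_{ij}\) depends on neither the observation nor the parameter. Thus \(\Gamma=0\), \(q\) is deterministic, and \(T_{ijk}=-2\E[q_{ij}s_k]=0\), so those conditions hold. For (3), antisymmetry forces \(R_{1111}=0\), and \eqref{eq:P} reads \(P_{11}=\Var(q_{11})-\frac1{16}T_{111}^2\). It remains to substitute \(q_{11}=s_{11}\) and \(T_{111}=2\kappa_{111}=2\E[s_{111}]\).
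\end{proof}

\begin{remark}[Positivity and vanishing]
The first line of \eqref{eq:limit} writes \(P(v,v)\) as a sum of three nonnegative terms. This recovers the inequality \(P\succeq0\) noted in \cite{AG}. It also gives the converse of the first assertion in (2). Indeed, if \(P=0\), then for every \(v\) we have \(\tau=0\) and \(f=0\) almost surely, so \(T=0\) and \(q=-g\) almost surely.
\end{remark}

\begin{remark}[Uniformity]
For \(|v|\leq1\), the constants in the proof depend only on \(d\) and on the fourth moments in (H1), taken in an orthonormal basis. Hence \eqref{eq:expansion} is uniform on any set of parameters where these moments are bounded and (H2)--(H5) hold uniformly.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The expansion of Amir and Ghosh follows from the score identities, the Cauchy--Schwarz inequality, and one count of sample labels. Since moments are computed at finite \(n\), nothing has to be transferred to a limit law, and fourth moments suffice.

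The hypotheses on the estimator remain real restrictions, here as in \cite{AG}. For example, take \(p_\theta(x)=e^{-\theta}\exp(-xe^{-\theta})\) on \(x>0\). Then \(g=1\), \(\Var(s_{11})=1\) and \(\E[s_{111}]=1\), so \(P=\frac34\). The error of the maximum likelihood estimator is the logarithm of a mean of \(n\) standard exponential variables, and the expansions of the digamma and trigamma functions give
\[
\E[\Delta_n]=-\frac1{2n}+O(n^{-2}),
\qquad
\Var(\Delta_n)=\frac1n+\frac1{2n^2}+O(n^{-3}).
\]
The coefficient of \(1/n^2\) in \(\E[\Delta_n^2]\) is \(\frac12+\frac14=P\). The coefficient in the variance is smaller, and (H5) fails.

\appendix

\section{Comparison of the Standing Assumptions}
\label{app:assumptions}

Theorem~1 of \cite{AG} assumes the regularity conditions of its Section~2, which include those of our Section~\ref{sec:model}. It also assumes items (1)--(11) of its Section~8.2 for the error in Fisher normal coordinates. Item (5) provides the decomposition of \(\Delta_n\). In an orthonormal basis, the normalized score \(g^{-1}U/\sqrt n\) of that paper is our \(Z_n\), and its centered Hessian is our \(H_n\). Our hypotheses are then obtained as follows.

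\begin{center}
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Hypothesis} & \textbf{Origin in \cite[Section~8.2]{AG}}\\
\midrule
(H1) & Item (3), with the exponent \(4+\delta\) lowered to \(4\)\\
(H2) & First and last clauses of item (8), with \(4+\delta\) lowered to \(4\)\\
(H3) & Item (10) and the first clause of item (9)\\
(H4) & Item (11)\\
(H5) & Item (6)\\
\bottomrule
\end{tabular}
\end{center}

Thus Theorem~\ref{thm:main} contains \cite[Theorem~1]{AG}. We do not use items (2), (4) and (7), or the remaining clauses of (8) and (9). In particular, the score equation plays no further role once the replacement condition (11) is assumed.

\end{document}
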